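# Subset Selection in Bayesian Matroid Bandits within a Constant Factor of Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the selection of a best feasible subset of the arms of a bandit, when the arms are drawn independently from known but otherwise arbitrary priors. An algorithm pays for its pulls and for the loss of the subset it returns, and is compared with the Bayes-optimal algorithm. Suppose the feasible subsets are the bases of a matroid, as they are when any $m$ of $n$ arms may be chosen. We give explicit algorithms whose expected cost is within an absolute constant of optimal for three standard losses. The constant is 22 for lost reward (with means in $[0,1]$), 4 for the number of wrongly selected arms, and 12 for the probability of error. The first algorithm is a form of LUCB whose confidence bounds are Gittins-type indices. The other two are thinned versions of Thompson sampling. Their analysis also shows that on every matroid, Thompson sampling makes at most four times the optimal expected number of mistakes. For the second loss and any family of equal-sized subsets, the best factor attainable from the posteriors of the means alone lies between $w$ and $2w$, where $w$ is the width of the family.

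## 1. Introduction

We consider the subset selection problem, in which a learner samples the arms of a bandit and then names a subset with high mean rewards. Kalyanakrishnan et al. (2012) designed the LUCB algorithm for choosing $m$ of $n$ arms, with the aim of spending only as many samples as the problem at hand requires. They also asked whether the resemblance of LUCB to UCB reflects a deeper relation between selection and regret minimization.

Much subsequent work measures what a problem requires through the gaps between its means. Bounds of this kind are now tight for a single best Gaussian arm (Aronow et al., 2026; Yao et al., 2026), and nearly tight for the best $m$ arms and for matroids (Chen et al., 2016; 2017). When a prior is available, there is a more direct benchmark: the algorithm that minimizes sampling cost plus expected loss (Chick & Frazier, 2012). This algorithm exploits every feature of the priors and of the reward distributions. Computing it is NP-hard even if one arm is to be chosen and one pull, at an arm-specific price, reveals a mean exactly (Fu et al., 2023).

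Two kinds of approximation have received most attention. Some sampling rules attain optimal or near-optimal rates of posterior convergence as the number of samples grows (Russo, 2016; Goldberger & Rudi, 2026). Others approximate the *total value* of the selection (Guha & Munagala, 2007; Scully & Doval, 2024; Chawla et al., 2024). Neither kind bounds sampling cost plus loss by a constant multiple of its optimum. For example, if all means lie in $[0.5,0.6]$, then five sixths of the best value is obtained without a single pull.

Our first contribution is the G-LUCB algorithm. For independent arms with means in $[0,1]$, and for every matroid, its sampling cost plus lost reward is at most 22 times the Bayes optimum. The factor does not depend on the number of arms, the matroid, the priors, the price of a pull, or the way in which pulls reveal information. We know of no earlier guarantee of this kind for matroids. Like the analysis of LUCB, ours shows that the sampled arms tend to be "needy". Here an arm is needy if an arbitrary competitor, facing the same rewards, pulls it more often than we have so far.

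Our second contribution is a Bayesian answer to the question about regret. Thompson sampling draws a set $S$ from the posterior and pulls it. The algorithm TwoDraw draws two sets $S,S'$ and pulls $S\setminus S'$. For independent arms on a matroid, a single lemma shows that both are within a factor 4 of optimal: the former for cumulative mistakes, and the latter for selection when wrongly selected arms are counted. The lemma also shows that, up to a factor 2, minimizing mistakes costs the same as selection with free pulls of the best arms. For one play per round, Sellke & Valiant (2026) recently proved the sharp factor 2 for Thompson sampling, which Guha & Munagala (2014) had conjectured.

Our third contribution is a lower bound for algorithms that see only the posteriors of the means. It shows that the sample complexity bound of TwoDraw has the best possible coefficient on every family of equal-sized subsets. It also shows that for lost reward, some look-ahead such as that of G-LUCB is necessary.

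Section 2 fixes the setting. Section 3 treats G-LUCB, Section 4 treats TwoDraw and Thompson sampling, and Section 5 gives the lower bound. Section 6 concludes.

## 2. Problem Setting and Terminology

**Bayesian bandits.** Each arm $a\in\{1,\dots,n\}$ is a real random sequence $\omega_a=(p_a,X_{a,1},X_{a,2},\dots)$. We call $p_a$ its mean and assume that $\mathbb E|p_a|<\infty$. The $u$-th pull of $a$ reveals $X_{a,u}$. The law of $\omega=(\omega_1,\dots,\omega_n)$ is the *prior*. Throughout the paper, **the arms are independent under the prior**.

Nothing is assumed about dependence within an arm. Bernoulli rewards with an arbitrary prior on each $p_a$ are the basic example. Unequal integer prices for pulls can be modeled by inserting blank observations.

An algorithm proceeds in rounds $t=0,1,\dots$, and pulls a set of distinct arms in each. Let $u_a^t$ be the number of pulls of $a$ before round $t$. We write $\mathbb P_t$ and $\mathbb E_t$ for conditioning on the history before round $t$. Under $\mathbb P_t$ the arms remain independent, each being conditioned on its own observations.

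**Feasible subsets.** We are given a family $\mathcal F$ of at least two $m$-sized sets of arms. For $x\in\mathbb R^n$, let $x(S)=\sum_{a\in S}x_a$, and let $Top(x)$ maximize $x(S)$ over $\mathcal F$. We abbreviate $Top(p)$ to $Top$.

Ties are broken as if $\eta2^{-a}$ were added to $x_a$, for an infinitesimal $\eta>0$. The same convention applies whenever we compare numbers attached to two different arms, so all such comparisons are strict.

If raising $x_a$ changes $Top(x)$, then $a$ belongs to the new set and not to the old one. The *width* of $\mathcal F$ is

$$w\stackrel{\text{def}}{=}\max\{|Top(x)\,\triangle\,Top(x')| : x,x'\text{ differ in one coordinate}\}.$$

We always have $w\ge2$, with equality exactly when $\mathcal F$ is the set of bases of a matroid (Gelfand et al., 1987). Chen et al. (2014) use a related notion of width.

**Cost.** A selection algorithm $\mathcal A$ stops with probability 1, after $N_{\mathcal A}$ pulls, and returns $S_{\mathcal A}\in\mathcal F$. Put

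$$\mathrm{Opp}_x(S)\stackrel{\text{def}}{=}x(Top(x))-x(S),\qquad d(S,S')\stackrel{\text{def}}{=}|S\setminus S'|.$$

We consider the *opportunity loss* $\mathrm{Opp}_p(S)$, the *misclassification loss* $d(S,Top)$, and the *zero-one loss* $\mathbf 1[S\ne Top]$. A positive integer $M$ gives the number of pulls that one unit of loss is worth. For each loss, define

$$J(\mathcal A)\stackrel{\text{def}}{=}\mathbb E N_{\mathcal A}+M\,\mathbb E\,\mathrm{loss}(S_{\mathcal A}),\qquad \mathrm{OPT}\stackrel{\text{def}}{=}\inf_{\mathcal B}J(\mathcal B).$$

The infimum is over all adaptive algorithms, with full knowledge of the prior and unlimited computation.

**Matroids.** We use three standard facts (Oxley, 2011), the third due to Brualdi (1969).

- **(M1)** An arm is outside $Top(x)$ iff it has the least value in some circuit. It is in $Top(x)$ iff it has the greatest value in some cocircuit.
- **(M2)** Fix a base $H$. Call $h\in H$ and $l\notin H$ *neighbors* if $H-h+l$ is a base, and let $\Gamma(a)$ be the set of neighbors of $a$. Then $\Gamma(l)+l$ is a circuit and $\Gamma(h)+h$ is a cocircuit.
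- **(M3)** For bases $S,S'$, there is a bijection $f:S\setminus S'\to S'\setminus S$ such that every $S-a+f(a)$ is a base.

The *gap* $\Delta_a(x)$ is the least value of $\mathrm{Opp}_x(S)$ over bases $S$ with $a\in S\triangle Top(x)$. Applying (M3) from $Top(x)$ to $S$ splits $\mathrm{Opp}_x(S)$ into the losses of single swaps. Hence

$$\sum_{a\in S\setminus Top(x)}\Delta_a(x)\le \mathrm{Opp}_x(S),\qquad \sum_{a\in Top(x)\setminus S}\Delta_a(x)\le \mathrm{Opp}_x(S).\tag{1}$$

A base containing $a$ can trade it for another member of any circuit through $a$. A base omitting $a$ can admit it in place of another member of any cocircuit through $a$. This gives a fourth fact.

- **(M4)** If $a$ is least in a circuit, or greatest in a cocircuit, then $\Delta_a(x)$ is at least the distance from $x_a$ to the nearest other value in that set.

**Needy arms.** To analyze an algorithm $\mathcal A$, we fix a competitor $\mathcal B$ and run it separately on the same $\omega$, with its own random seed. Arm $a$ is *needy* in round $t$ of $\mathcal A$ if $\mathcal B$, over its whole run, pulls $a$ more than $u_a^t$ times. Let

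$$\nu_a^t\stackrel{\text{def}}{=}\mathbb P_t\{a\text{ is needy in round }t\}.$$

Our algorithms never compute this quantity. It enters only through the following lemma.

**Lemma 1.** *(a) If $\mathcal A$ pulls $a$ in round $t$ with conditional probability $\pi_a^t$, then $\mathbb E\sum_{t,a}\pi_a^t\nu_a^t\le\mathbb EN_{\mathcal B}$.*

*(b) Let $\tau$ be a bounded stopping time. Let $c_t\ge0$ be determined by the history before round $t$, with $\sum_{t\le\tau}c_t=M$. Then every supermartingale $(r_t)$ satisfies $M\,\mathbb Er_\tau\le\mathbb E\sum_{t\le\tau}c_tr_t$, with equality for a martingale.*

*Proof.* (a) Given the history, the choice made by $\mathcal A$ is independent of $\omega$ and of the seed of $\mathcal B$. The left side is therefore the expected number of pulls of needy arms. An arm receives at most as many such pulls as $\mathcal B$ gives it.

(b) By optional stopping, $\mathbb E_tr_\tau\le r_t$ on $\{t\le\tau\}$, with equality for a martingale. Multiply by $c_t$, sum, and take expectations. $\square$

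## 3. G-LUCB Algorithm

In this section $\mathcal F$ is the set of bases of a matroid, and the loss is the opportunity loss. The algorithm takes a cap $K$ on the number of pulls of each arm, which Corollary 6 will fix.

### 3.1. Confidence Bounds

The bounds of an arm are computed from that arm alone, so we drop the subscript $a$. Let $\mathbb E^u$ denote expectation given the first $u$ observations of the arm, and let $\mu^u=\mathbb E^up$.

We define variables $\sigma^u$ with $\mathbb E^u\sigma^u=\mu^u$ by backward induction. Start with $\sigma^K=\lambda_-^K=\lambda_+^K=\mu^K$. For $u<K$, if $\mathbb E^u(\sigma^{u+1}-\mu^u)^+\le1/M$, put $\lambda_-^u=\lambda_+^u=\mu^u$. Otherwise let $\lambda_-^u<\mu^u<\lambda_+^u$ be the solutions of

$$\mathbb E^u(\lambda_-^u-\sigma^{u+1})^+=\frac1M=\mathbb E^u(\sigma^{u+1}-\lambda_+^u)^+.$$

Let $\varphi^u$ be the projection of $\mathbb R$ onto $[\lambda_-^u,\lambda_+^u]$, and set $\sigma^u=\varphi^u(\sigma^{u+1})$. Writing $P^u=(\sigma^{u+1}-\lambda_+^u)^+$ and $Q^u=(\lambda_-^u-\sigma^{u+1})^+$, we have

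$$\sigma^{u+1}-\sigma^u=P^u-Q^u,\qquad \mathbb E^uP^u=\mathbb E^uQ^u\le 1/M,\tag{2}$$

with equality whenever $\lambda_-^u<\lambda_+^u$. In particular $\mathbb E^u\sigma^u=\mu^u$, as required.

We call $\sigma\stackrel{\text{def}}{=}\sigma^0$ the *surrogate* of the arm. Its lower and upper bounds after $u$ pulls are given by

$$[L^u,U^u]\stackrel{\text{def}}{=}\text{the range of }\varphi^0\circ\dots\circ\varphi^u.$$

This interval is known after $u$ pulls and always contains $\sigma$. Moreover $L^K=U^K$, and by monotonicity of the projections,

$$P^u>0\implies\sigma=U^u,\qquad Q^u>0\implies\sigma=L^u.\tag{3}$$

The numbers $\lambda_\pm^u$ are indices in the style of Gittins. They are multi-stage versions of the reservation and backup values of Doval (2018). Surrogates, and their use to bound the optimum, come from Whittle (1980), Kleinberg et al. (2016), Scully & Doval (2024), and Chawla et al. (2024). Lemma 2 adapts that technique to our cost.

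From now on $\sigma$ denotes the vector of surrogates. Call the pair $(a,u)$ *critical* if replacing $\sigma_a$ by $U_a^u$ puts $a$ in $Top(\sigma)$, while replacing it by $L_a^u$ leaves $a$ out. Define

$$W\stackrel{\text{def}}{=}M\,\mathbb E\big[p(Top(p))-\sigma(Top(\sigma))\big].$$

**Lemma 2.** *(a) Every algorithm $\mathcal A$ that pulls each arm at most $K$ times satisfies*

$$W+M\,\mathbb E\,\mathrm{Opp}_\sigma(S_{\mathcal A})\;\le\; J(\mathcal A)\;\le\; W+M\,\mathbb E\,\mathrm{Opp}_\sigma(S_{\mathcal A})+2\,\mathbb EN_{\mathcal A}.$$

*(b) The expected number of critical pairs is at most $W$.*

*Proof.* Let $\mathcal H_a^u$ consist of the first $u$ observations of $a$, all the other arms, and the seed of $\mathcal A$. For functions of $\omega_a$, conditioning on $\mathcal H_a^u$ amounts to applying $\mathbb E^u$.

(a) Let $N_a$ be the number of pulls of $a$. The events $\{N_a>u\}$ and $\{N_a=u,\ a\in S_{\mathcal A}\}$ are determined by $\mathcal H_a^u$. Since $p_a$ and $\sigma_a^u$ have the same conditional mean,

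$$\mathbb E\big[(p_a-\sigma_a)\mathbf 1[a\in S_{\mathcal A}]\big]=\mathbb E\Big[\mathbf 1[a\in S_{\mathcal A}]\sum_{u<N_a}(P_a^u-Q_a^u)\Big].$$

By (2), both $\mathbb E\sum_{u<N_a}P_a^u$ and $\mathbb E\sum_{u<N_a}Q_a^u$ are at most $\mathbb EN_a/M$. So the right side has absolute value at most $\mathbb EN_a/M$. Summing over the arms gives

$$\big|M\,\mathbb E\,\mathrm{Opp}_p(S_{\mathcal A})-W-M\,\mathbb E\,\mathrm{Opp}_\sigma(S_{\mathcal A})\big|\le\mathbb EN_{\mathcal A},$$

which is the claim.

(b) Let $I_a=\mathbf 1[a\in Top(\sigma)]$. Whether $(a,u)$ is critical is determined by $\mathcal H_a^u$, and $(a,K)$ is never critical. Let $u<K$.

If $(a,u)$ is not critical, then $I_a$ is also determined by $\mathcal H_a^u$, so $(P_a^u-Q_a^u)I_a$ has conditional mean 0. If it is critical, then $(P_a^u-Q_a^u)I_a=P_a^u$ by (3). In that case $L_a^u<U_a^u$, which forces $\lambda_-^u<\lambda_+^u$, so the conditional mean is $1/M$.

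Summing over $u$ and $a$, the expected number of critical pairs is $M\sum_a\mathbb E[(\mu_a^K-\sigma_a)I_a]$. Since $I_a$ depends only on the first $K$ observations of each arm, we may replace $\mu_a^K$ by $p_a$. The result is $M\,\mathbb E[p(Top(\sigma))-\sigma(Top(\sigma))]\le W$. $\square$

### 3.2. Sampling Strategy

By Lemmas 1 and 2, the competitor's cost covers both critical pulls and pulls of needy arms. The sampling strategy aims to make one kind or the other.

Fix a round $t$. Write $L_a,U_a$ for the current bounds of arm $a$, and call $a$ critical if $(a,u_a^t)$ is. Let $High\stackrel{\text{def}}{=}Top(U)$ be the optimistic base.

> **Rule 1.** If $Top(L)\ne High$, pull any arm in $High\setminus Top(L)$.

Megow et al. (2017) make the same comparison for spanning trees with interval data, and also use the bipartite graph that follows.

Suppose now that $Top(L)=High$, and define neighbors with respect to $High$. Optimality of $High$ gives $L_l<L_h$ and $U_l<U_h$ for all neighbors $h\in High$, $l\notin High$. Call a pair of neighbors an *edge* if $L_h<U_l$, and call $[L_h,U_l]$ its *overlap*. Every edge thus satisfies

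$$L_l<L_h<U_l<U_h.\tag{4}$$

For an edge $(h,l)$, define

$$\begin{aligned}
\mathrm{drop}(h,l)&\stackrel{\text{def}}{=}\mathbb P_t\{\exists h'\in\Gamma(l): L_{h'}\le L_h\text{ and }\sigma_{h'}<U_l\},\\
\mathrm{rise}(h,l)&\stackrel{\text{def}}{=}\mathbb P_t\{\exists l'\in\Gamma(h): U_{l'}\ge U_l\text{ and }\sigma_{l'}>L_h\}.
\end{aligned}$$

The edge is *busy* if either number exceeds $1/4$.

> **Rule 2.** If Rule 1 does not apply and some edge is busy, take a busy edge $(h,l)$ whose overlap is maximal under inclusion among busy edges. Pull $l$ if $\mathrm{drop}(h,l)>1/4$, and otherwise pull $h$.

When any $m$ arms may be chosen, this edge is the pair that LUCB samples: the lowest lower bound inside $High$ and the highest upper bound outside it.

Finally, let $e_{hl}=\mathbb E_t(\sigma_l-\sigma_h)^+$, and let $Y_t$ be the sum of $e_{hl}$ over all edges.

> **Rule 3.** If neither rule above applies, draw an edge $(h,l)$ with probability $e_{hl}/Y_t$, and pull both $h$ and $l$.

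If $Y_t=0$ in a Rule 3 round, the stopping rule of Section 3.3 halts the algorithm first.

**Lemma 3.** *An arm pulled under Rule 1 or Rule 2 is critical with $\mathbb P_t$-probability at least $3/16$.*

*Proof.* We use (M1) throughout. An arm of $Top(U)$ placed at its upper bound is selected whatever the other surrogates are. An arm outside $Top(L)$ placed at its lower bound is never selected. So the arm of Rule 1 is surely critical.

For Rule 2, suppose that $\mathrm{drop}(h,l)>1/4$. Since $l\notin Top(L)$, it is enough to show that $l$, when placed at $U_l$, is selected with probability at least $3/16$. Take any $h'\in\Gamma(l)$ with $L_{h'}\le L_h$. We claim that

$$\mathbb P_t\{\exists l'\in\Gamma(h')-l:\ \sigma_{l'}>U_l\}\le1/4.\tag{5}$$

If no neighbor of $h'$ has an upper bound above $U_l$, this probability is 0. Otherwise let $l''$ be the neighbor with the smallest such upper bound. Then $(h',l'')$ is an edge whose overlap strictly contains that of $(h,l)$, so it is not busy. The event in (5) is contained in the event defining $\mathrm{rise}(h',l'')$, which proves (5).

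Now condition on the surrogates of the arms in $High$. With probability above $1/4$, some $h'$ as above has $\sigma_{h'}<U_l$. Fix one such $h'$. By (5) and independence, with conditional probability at least $3/4$ every member of the cocircuit $\Gamma(h')+h'$ other than $l$ lies below $U_l$. In that case $l$ is selected when placed at $U_l$.

The case $\mathrm{rise}(h,l)>1/4$ is the mirror image: reverse the order, exchange $L$ with $U$, and use circuits in place of cocircuits. $\square$

Under Rule 3, it may be that no arm is likely to be critical. However, a swap along one edge is then seldom disturbed by the edges that share an end with it. The next lemma deduces that a competitor must either sample the edges or suffer their losses.

**Lemma 4.** *Let $R_t=\mathbb E_t\,\mathrm{Opp}_\sigma(S_{\mathcal B})$. In a Rule 3 round,*

$$\mathbb E_t\,\mathrm{Opp}_\sigma(High)\;\le\; Y_t\;\le\;2\sum_{\text{edges}}e_{hl}(\nu_h^t+\nu_l^t)+\frac{20}{9}R_t.$$

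*Proof.* By (M3), $\mathrm{Opp}_\sigma(High)$ is a sum of terms $\sigma_l-\sigma_h$ over distinct pairs of neighbors. Only edges can contribute a positive term. This gives the first inequality.

Let $(h,l)$ be an edge. Neither the edge at $l$ with the largest $L_{h'}$ nor the edge at $h$ with the smallest $U_{l'}$ is busy. Therefore

$$\mathbb P_t\{\exists h'\in\Gamma(l):\sigma_{h'}<U_l\}\le\tfrac14,\qquad \mathbb P_t\{\exists l'\in\Gamma(h):\sigma_{l'}>L_h\}\le\tfrac14.\tag{6}$$

Let $G_{hl}$ be the event that

- neither $h$ nor $l$ is needy,
- $\sigma_{h'}>U_l$ for all $h'\in\Gamma(l)-h$, and
- $\sigma_{l'}<L_h$ for all $l'\in\Gamma(h)-l$.

By (6),

$$\mathbb P_t\{G_{hl}\}\ge\tfrac12-\nu_h^t-\nu_l^t.\tag{7}$$

Until $\mathcal B$ requests an observation of $h$ or $l$ that is missing from our history, its run depends only on that history, its seed, and the other arms. Hence under $\mathbb P_t$, the events $G_{hl}\cap\{h\in S_{\mathcal B}\}$ and $G_{hl}\cap\{h\notin S_{\mathcal B}\}$ are each independent of $(\omega_h,\omega_l)$. We treat them in turn.

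(**Case 1**: $h$ is selected.) Suppose that $G_{hl}$ holds, $h\in S_{\mathcal B}$, and $\sigma_l>\sigma_h$. Then $h$ is least and $l$ is second least in the circuit $\Gamma(l)+l$. By (M1) and (M4), $h\in S_{\mathcal B}\setminus Top(\sigma)$ and $\Delta_h(\sigma)\ge\sigma_l-\sigma_h$.

For a given $h$ this happens for at most one $l$, because $l$ is then the only neighbor of $h$ whose surrogate exceeds $L_h$. So (1) and independence yield

$$\sum_{\text{edges}}e_{hl}\,\mathbb P_t\{G_{hl},\ h\in S_{\mathcal B}\}\le R_t.\tag{8}$$

(**Case 2**: $h$ is rejected.) For $h$ on some edge, let $O_h$ be the event that $h$ is not needy, $h\notin S_{\mathcal B}$, and $\sigma_l<L_h$ for all $l\in\Gamma(h)$. This event is independent of $\omega_h$. On $O_h$, arm $h$ is greatest in the cocircuit $\Gamma(h)+h$. Thus $h\in Top(\sigma)\setminus S_{\mathcal B}$ and $\Delta_h(\sigma)\ge\sigma_h-L_h$. By (1),

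$$\sum_h\mathbb P_t\{O_h\}\,\mathbb E_t[\sigma_h-L_h]\le R_t.\tag{9}$$

Fix $h$, and let $q_l=\mathbb P_t\{\sigma_l>L_h\}$ for each edge $(h,l)$. By independence,

$$(1-q_l)\,\mathbb P_t\{G_{hl},\ h\notin S_{\mathcal B}\}\le\mathbb P_t\{O_h\}.$$

By (6), $\mathbb P_t\{\sigma_h<U_l\}\le1/4$. Consequently

$$e_{hl}\le\frac{q_l}{4}(U_l-L_h)\le\frac{q_l}{3}\,\mathbb E_t[\sigma_h-L_h].$$

Also by (6), $\sum_l q_l/(1-q_l)\le\prod_l(1-q_l)^{-1}-1\le1/3$. Combining these three estimates with (9) gives

$$\sum_{\text{edges}}e_{hl}\,\mathbb P_t\{G_{hl},\ h\notin S_{\mathcal B}\}\le R_t/9.\tag{10}$$

Adding (8) and (10), and using (7), we obtain $\sum_{\text{edges}} e_{hl}(\frac12-\nu_h^t-\nu_l^t)\le\frac{10}{9}R_t$. $\square$

### 3.3. Stopping Rule and Cost

G-LUCB keeps a running sum of $1/Y_t$ over its Rule 3 rounds, with $1/0=\infty$. It stops, before pulling, in the first Rule 3 round $\tau$ for which

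$$\boxed{\sum_{t\le\tau:\ \text{Rule 3 applies in round }t}\frac1{Y_t}\ \ge\ M.}$$

It then returns $Top(\mathbb E_\tau p)$, the base with the highest posterior mean.

Every arm that is pulled has $L_a\ne U_a$, by Lemma 3 and (4). Hence no arm is pulled more than $K$ times, and $\tau\le nK$.

**Theorem 5.** *Consider the opportunity loss on any matroid, with independent arms. For every algorithm $\mathcal B$ that pulls each arm at most $K$ times, $J(\text{G-LUCB})\le\frac{65}{3}J(\mathcal B)$.*

*Proof.* Put $c_t=0$ in rounds of Rules 1 and 2, and $c_t=1/Y_t$ in Rule 3 rounds before $\tau$. Let $c_\tau=M-\sum_{t<\tau}c_t$. Then $c_tY_t\le1$ in every Rule 3 round, including round $\tau$. Define $\Lambda=\mathbb E\sum c_tY_t$, the sum being over the Rule 3 rounds $t\le\tau$.

Multiply the second inequality of Lemma 4 by $c_t$ and sum over the Rule 3 rounds with $Y_t>0$. For the first term, use $c_t\le1/Y_t$ and apply Lemma 1(a), imagining that Rule 3 is also executed in round $\tau$. For the second term, apply Lemma 1(b) to the martingale $R_t$. This gives

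$$\Lambda\le2\,\mathbb EN_{\mathcal B}+\tfrac{20}{9}M\,\mathbb E\,\mathrm{Opp}_\sigma(S_{\mathcal B}).\tag{11}$$

The expected number of pulls under Rule 3 is at most $2\Lambda$. Each pair $(a,u)$ corresponds to at most one pull. So by Lemmas 3 and 2(b), the expected number of pulls under Rules 1 and 2 is at most $\frac{16}{3}W$.

Next let $r_t=\min_{S\in\mathcal F}\mathbb E_t\,\mathrm{Opp}_\sigma(S)$. As a minimum of martingales, $r_t$ is a supermartingale. By Lemma 4, $r_t\le Y_t$ in Rule 3 rounds. Lemma 1(b) therefore gives $M\,\mathbb Er_\tau\le\Lambda$.

Returning $Top(\mathbb E_\tau p)$ costs no more than returning a base that attains $r_\tau$. Apply the upper bound of Lemma 2(a) to the latter choice, and then use (11):

$$\begin{aligned}
J(\text{G-LUCB})&\le W+\Lambda+2\left(\tfrac{16}{3}W+2\Lambda\right)=\tfrac{35}{3}W+5\Lambda\\
&\le\tfrac{35}{3}\big(W+M\,\mathbb E\,\mathrm{Opp}_\sigma(S_{\mathcal B})\big)+10\,\mathbb EN_{\mathcal B}.
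\end{aligned}$$

By the lower bound of Lemma 2(a), this is at most $(\frac{35}{3}+10)J(\mathcal B)$. $\square$

**Corollary 6.** *If in addition all means lie in $[0,1]$ and $K=100mM$, then $J(\text{G-LUCB})\le22\,\mathrm{OPT}$.*

*Proof.* Take any $\mathcal B$, and halt it with an arbitrary output when it is about to exceed the cap. This happens with probability at most $\mathbb EN_{\mathcal B}/K$, and adds at most $m$ to the loss. The cost therefore grows by a factor of at most $1.01$, and $1.01\cdot\frac{65}{3}<22$. $\square$

G-LUCB never solves a dynamic program involving more than one arm. A Bernoulli arm has $O(K^2)$ states, and in each state the law of $\sigma^u$ has $O(K^2)$ atoms. By independence, drop and rise are complements of products of one-arm probabilities. Thus for Bernoulli arms, given their posterior means and an independence oracle for the matroid, the algorithm of Corollary 6 uses a number of arithmetic operations polynomial in $n$ and $M$.

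## 4. TwoDraw and Thompson Sampling

For the other two losses, no indices are needed. A *posterior draw* is a set $Top(\tilde p)$, where $\tilde p$ is sampled afresh from the current posterior of $p$.

> **TwoDraw.** In each round $t=0,\dots,M-1$, take two posterior draws $S,S'$ and pull every arm in $S\setminus S'$. Then return one more posterior draw.

The rule is in the spirit of query by committee (Seung et al., 1992) and top-two sampling (Russo, 2016). Define

$$\alpha_a^t\stackrel{\text{def}}{=}\mathbb P_t\{a\in Top\},\qquad v_a^t\stackrel{\text{def}}{=}\alpha_a^t(1-\alpha_a^t),\qquad V_t\stackrel{\text{def}}{=}\sum_av_a^t=\mathbb E_t\,d(S,S').$$

TwoDraw pulls $a$ with probability $v_a^t$. This is exactly the probability that Thompson sampling, which pulls all of $S$, would pull $a$ by mistake. Since each $\alpha_a^t$ is a martingale, $V_t$ is a supermartingale.

### 4.1. Disagreement and Needy Arms

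Part (a) of the next lemma is an application of the decision tree inequality of O'Donnell et al. (2005), whose hybrid argument we reproduce. Blanc et al. (2021) use that inequality to analyze queries with prices. Part (b) strengthens the argument using the monotonicity of matroids. Sellke & Valiant (2026) use a different exchange between two posterior copies for $m=1$.

**Lemma 7.** *Let $S,S'$ be posterior draws in round $t$, and let $d_k=\min\{d,k\}$ for $k\in(0,\infty]$.*

*(a) For every family $\mathcal F$,*
$$\mathbb E_t\,d_k(S,S')\le2\,\mathbb E_t\,d_k(S_{\mathcal B},Top)+w\sum_av_a^t\nu_a^t.$$

*(b) For a matroid,*
$$V_t\le2\,\mathbb E_t\,d(S_{\mathcal B},Top)+2\sum_a\alpha_a^t\,\mathbb P_t\{a\text{ is needy},\ a\notin Top\}.$$

*Proof.* We work under $\mathbb P_t$ and drop $t$. We write $Top(\omega)$ for the best set under the means in $\omega$. Let $A_1,\dots,A_I$ be the needy arms, in the order in which $\mathcal B$ first goes beyond our observations of them. Let $\omega'$ be an independent copy of $\omega$. Let $\omega^j$ be $\omega$ with arms $A_1,\dots,A_j$ replaced by their copies.

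Let $\mathcal G_j$ consist of the seed of $\mathcal B$ together with $A_1,\omega_{A_1},\dots,A_j,\omega_{A_j}$. It determines whether $I=j$. It determines $S_{\mathcal B}$ if $I=j$, and $A_{j+1}$ otherwise. Given $\mathcal G_j$, the remaining arms of $\omega$ and all arms of $\omega'$ retain their independent laws. So $\omega^j$ has the posterior law given $\mathcal G_j$, and $\omega^{j+1}$ is obtained from it by resampling arm $A_{j+1}$.

In particular, $(S_{\mathcal B},\omega^I)$ has the same law as $(S_{\mathcal B},\omega')$. Since $d_k$ is a metric,

$$\begin{aligned}
\mathbb E\,d_k(S,S')&\le\mathbb E\,d_k(Top(\omega),S_{\mathcal B})+\mathbb E\,d_k(S_{\mathcal B},Top(\omega^I))\\
&\le2\,\mathbb E\,d_k(S_{\mathcal B},Top)+\mathbb E\,d_k(Top(\omega),Top(\omega^I)).
\end{aligned}\tag{12}$$

(a) Resampling arm $a$ changes the best set only if it changes the membership of $a$. The probability of this is twice the expected variance of $\mathbf 1[a\in Top]$ given the other arms, and hence is at most $2v_a$. A change moves the set by distance at most $w/2$. So given $\mathcal G_j$ with $A_{j+1}=a$, the step from $\omega^j$ to $\omega^{j+1}$ has expected length at most $wv_a$. The triangle inequality bounds the last term of (12) by $w\sum_av_a\nu_a$.

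(b) Take $k=\infty$, and condition on $\mathcal G_j$ with $A_{j+1}=a$. Put $x=\omega$ and $y=\omega^j$. Obtain $\tilde x$ and $\tilde y=\omega^{j+1}$ from them by replacing $\omega_a$ with $\omega'_a$. Let $Z(\cdot)$ be the indicator vector of $Top(\cdot)$, so that $d(Top(x),Top(y))=m-\langle Z(x),Z(y)\rangle$.

Exchanging $\omega_a$ and $\omega'_a$ preserves the conditional law. The expected increase of $d(Top(\omega),Top(\omega^j))$ at this step is therefore

$$\mathbb E\big[\langle Z(x),Z(y)-Z(\tilde y)\rangle\mid\mathcal G_j\big]=\tfrac12\,\mathbb E\big[\langle Z(x)-Z(\tilde x),\,Z(y)-Z(\tilde y)\rangle\mid\mathcal G_j\big].$$

The last inner product is at most 2, and it vanishes unless the membership of $a$ changes in both pairs. If it does change in both and $p_a<p'_a$, then $a\notin Top(x)$ and $a\in Top(\tilde y)$. The case $p_a>p'_a$ is equally likely. So the increase is at most

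$$2\,\mathbb P\{a\notin Top(x),\ a\in Top(\tilde y)\mid\mathcal G_j\}.$$

The configurations $x$ and $\tilde y$ share only the arms outside $\{A_1,\dots,A_{j+1}\}$. Given the means of those arms, the two events are independent. By (M1), the probability of the first is nondecreasing in those means, and the probability of the second is nonincreasing.

Harris's inequality states that a nondecreasing and a nonincreasing function of independent real variables have nonpositive covariance (Boucheron et al., 2013). Hence the increase is at most $2\,\mathbb P\{a\notin Top\mid\mathcal G_j\}\,\alpha_a$. Summing over $j$, taking expectations, and substituting in (12) completes the proof. $\square$

### 4.2. Selection

**Theorem 8.** *Let the arms be independent, and let $\mathcal F$ have width $w$. For every $\mathcal B$, the number $N$ of pulls and the output $\hat S$ of TwoDraw satisfy*

$$M\,\mathbb E\,d(\hat S,Top)\;\le\;\mathbb EN\;\le\; w\,\mathbb EN_{\mathcal B}+2M\,\mathbb E\,d(S_{\mathcal B},Top).$$

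*Thus under the misclassification loss, $J(\text{TwoDraw})\le2w\,\mathrm{OPT}$, which is $4\,\mathrm{OPT}$ on a matroid.*

*Proof.* We have $\mathbb EN=\sum_{t<M}\mathbb EV_t$ and $\mathbb E\,d(\hat S,Top)=\mathbb EV_M$. The first inequality holds because $\mathbb EV_t$ is nonincreasing. For the second, sum Lemma 7(a) with $k=\infty$ over the $M$ rounds, and apply Lemma 1(a). $\square$

Under the zero-one loss, many wrong arms cost no more than one, so the algorithm should slow down when $V_t$ is large. *Damped TwoDraw* makes the pulls of round $t$ only with probability $1/(1+V_t)$, and is otherwise the same.

This coin can be generated from posterior draws. With probability $1/(m+1)$, answer yes. Otherwise take a fresh pair of draws and answer no with probability $d(S,S')/m$. Repeat until there is an answer.

**Theorem 9.** *For independent arms on a matroid, under the zero-one loss, $J(\text{Damped TwoDraw})\le12\,\mathrm{OPT}$.*

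*Proof.* The Efron–Stein inequality bounds the variance of a function of independent variables by half the sum of the mean squared changes caused by resampling each variable (Boucheron et al., 2013). The distance $d(S,S')$ is a function of $2n$ independent means. Resampling one of the two that belong to arm $a$ changes it by at most 1, and does so with probability at most $2v_a^t$. So its variance is at most $2V_t$.

Take $k=V_t+1$. Since $(z-1)^+\le z^2/4$, we get $\mathbb E_t(d(S,S')-k)^+\le V_t/2$, and hence $\mathbb E_t\,d_k(S,S')\ge V_t/2$. Multiplying Lemma 7(a) by $2/k$ now gives

$$\frac{V_t}{1+V_t}\le4\,\mathbb P_t\{S_{\mathcal B}\ne Top\}+4\sum_a\frac{v_a^t}{1+V_t}\,\nu_a^t.$$

The left side is the expected number of pulls in round $t$. Summing over the rounds and using Lemma 1(a) yields $\mathbb EN\le4J(\mathcal B)$.

The process $V_t/(1+V_t)$ is a concave increasing function of a supermartingale, so its mean is nonincreasing. The output is wrong with conditional probability at most $\min\{1,V_M\}\le2V_M/(1+V_M)$. Thus $M\,\mathbb P\{\hat S\ne Top\}\le2\,\mathbb EN$, and the cost is at most $3\,\mathbb EN\le12J(\mathcal B)$. $\square$

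The proof also gives a fixed-confidence statement. Suppose some algorithm uses at most $T$ pulls in expectation and errs with probability at most $\delta$ under the prior. With $M=\lceil T/\delta\rceil$, Damped TwoDraw uses at most $8T+4\delta$ pulls in expectation and errs with probability at most $16\delta$.

### 4.3. Regret

A *player* pulls all the arms of one base $S_t$ in each of $M$ rounds. Its number of *mistakes* is $\sum_td(S_t,Top)$. Let $\mathrm{Mis}^*$ be the infimum of the expected number of mistakes over all players. Let $\mathrm{Mis}^{TS}$ be the expected number for Thompson sampling, in which $S_t$ is a posterior draw.

Let $\mathrm{OPT}^-$ be the optimal cost of *selection* under the misclassification loss, when only pulls of arms outside $Top$ are charged.

**Theorem 10.** *For independent arms on a matroid, and every horizon $M$,*

$$\tfrac12\,\mathrm{OPT}^-\le\mathrm{Mis}^*\le\mathrm{Mis}^{TS}\le2\,\mathrm{OPT}^-.$$

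*In particular, $\mathrm{Mis}^{TS}\le4\,\mathrm{Mis}^*$.*

*Proof.* Any player becomes a selection algorithm by returning one of its $M$ bases uniformly at random. Its charged pulls are its mistakes, and $M$ times its expected loss equals its expected number of mistakes. This proves the first inequality. The second holds by definition.

For the third, fix a selection algorithm $\mathcal B$. We have $\mathrm{Mis}^{TS}=\sum_{t<M}\mathbb EV_t$, and we apply Lemma 7(b) in each round. Thompson sampling pulls $a$ with probability $\alpha_a^t$. So the sum over arms in that lemma is the expected number of its pulls, in round $t$, of needy arms outside $Top$. Over the whole run, there are at most as many such pulls as $\mathcal B$ makes outside $Top$. Hence $\mathrm{Mis}^{TS}$ is at most twice the charged cost of $\mathcal B$. $\square$

## 5. Lower Bound for Oblivious Algorithms

Call an algorithm *oblivious* if it is given $\mathcal F$, $M$, its observations, and the posterior law of $p$ in every round, but nothing else about the prior. In particular, it is not told how informative future pulls will be. TwoDraw is oblivious, and G-LUCB is not.

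**Theorem 11.** *Fix $\mathcal F$. Suppose that an oblivious algorithm $\mathcal A$ and finite constants $C,C'$ satisfy*

$$\mathbb EN_{\mathcal A}\le C\,\mathbb EN_{\mathcal B}+C'M\,\mathbb E\,\mathrm{loss}(S_{\mathcal B})\quad\text{and}\quad J(\mathcal A)\le C'J(\mathcal B)$$

*for all $M$, all priors with independent arms, and all $\mathcal B$.*

*(a) Under the misclassification loss, $C\ge w$.*

*(b) Under the opportunity loss, if $\mathcal F$ consists of all $n$ singletons, then $C\ge n$.*

Part (a) shows that the coefficient $w$ in Theorem 8 is optimal among oblivious algorithms, for every family. Taking $C=C'$, it also places the best oblivious approximation factor between $w$ and $2w$. Part (b) shows that no oblivious algorithm has a guarantee like Corollary 6.

### 5.1. Bandit Instances

There will be $k$ *live* arms, with $k=w$ in (a) and $k=n$ in (b). The other arms have deterministic means. Fix a positive integer $H$. Each live arm is independently *unusual* with probability $1/(k^2H)$, and is *usual* otherwise. We arrange two properties.

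1. Once any live arm is known to be usual, a set with zero loss is known.
2. With no information, every set has expected loss at least some $\gamma>0$.

For (b), give usual arms mean 1 and unusual arms mean 0.

For (a), take $x,x'$ attaining the width, with best sets $S,S'$. Add $\eta2^{-a}$ to each coordinate $a$ of both vectors, for a small real $\eta>0$, so that these optima are unique. Then move the differing coordinate until $S$ and $S'$ tie. At the resulting point $x^\circ$, they are the only optimal sets.

The live arms are those in $S\triangle S'$. Let $\xi_a=1$ if $a$ is unusual, and $\xi_a=-w$ otherwise. Set $p_a=x^\circ_a+\eta'\xi_a$ on $S'\setminus S$, set $p_a=x^\circ_a-\eta'\xi_a$ on $S\setminus S'$, and set $p_a=x^\circ_a$ elsewhere. For small $\eta'>0$, we have $Top=S'$ if all live arms are unusual, and $Top=S$ otherwise. Both properties follow.

For each live arm $j$ and each $D\in\{1,\dots,H\}$, define the instance $(j,D)$ as follows. Arm $j$ reveals its mean on its $D$-th pull, every other arm reveals its mean on its $kH$-th pull, and all remaining observations are blank.

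On this instance, let $\mathcal B$ reveal arm $j$, and reveal the other live arms only if $j$ is unusual. Then $\mathcal B$ has zero loss and $\mathbb EN_{\mathcal B}\le D+1$.

### 5.2. Bound

Consider the *blank run* of $\mathcal A$, in which the means are as above but no pull reveals anything. This run is independent of the means. Let $T_{j,D}$ be the position of the $D$-th pull of $j$ in its sequence of pulls, or $\infty$ if there is none. Since $\mathcal A$ is oblivious, its run on instance $(j,D)$ can be coupled to agree with the blank run through pull $\min\{T_{j,D},kH\}$.

Let $q$ be the probability that the blank run stops with fewer than $kH$ pulls. In that event some live arm $j$ has been pulled fewer than $H$ times, so $\mathcal A$ stops uninformed on instance $(j,H)$. Summing the second hypothesis over $j$ gives $q\gamma M\le kC'(H+1)$. Thus $q\to0$ as $M\to\infty$.

The finite values $T_{j,D}$ are distinct positive integers. Hence the $i$-th smallest of the $kH$ numbers $\min\{T_{j,D},kH\}$ is at least $i$. By the rearrangement inequality,

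$$\sum_{j,D}\frac{\min\{T_{j,D},kH\}}{D^2}\ge k^2\sum_{D=1}^H\frac{D-1}{D^2}.$$

When the blank run makes at least $kH$ pulls, $\mathcal A$ makes at least $\min\{T_{j,D},kH\}$ pulls on instance $(j,D)$. Summing the first hypothesis over the instances, with weights $1/D^2$, therefore gives

$$(1-q)\,k^2\sum_{D=1}^H\frac{D-1}{D^2}\le C\,k\sum_{D=1}^H\frac{D+1}{D^2}.$$

Let $M\to\infty$ and then $H\to\infty$. Both sums equal $\ln H+O(1)$, so $C\ge k$. $\square$

## 6. Conclusion

For independent arms on any matroid, we have shown that explicit sampling rules come within an absolute constant of the Bayes-optimal cost of subset selection, under each of three standard losses. The proofs extend the central idea in the analysis of LUCB: a pair of arms that might have to be exchanged is likely to contain one that must be sampled. The same idea ties selection to regret. TwoDraw samples each arm at the rate at which Thompson sampling errs on it, and the optimal number of mistakes is, up to a factor 2, an optimal selection cost.

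Our guarantees are averages over a known prior with independent arms. They do not certify correctness on each fixed instance, and they do not cover the PAC loss with a tolerance $\epsilon>0$. Theorem 10 counts mistakes without weighting them by gaps. We do not know whether the factor 4 for Thompson sampling can be lowered to 2 on all matroids, or whether any efficient analogue of Theorem 5 holds for all families of bounded width.
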